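\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{consequence}{Consequence}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\adj}{\mathrm{adj}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\sO}{\widetilde O}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\al}{\alpha}

\begin{document}

\title{Generalized Bruhat decomposition of sparse matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Generalized Bruhat decomposition of sparse matrices}
\institute{}
\maketitle

\begin{abstract}
Suppose that matrices of order $n$ are multiplied in $O(n^\omega)$ operations, $\omega>2$.
We show that the generalized Bruhat decomposition of any matrix with $\sO(n)$ nonzero entries over a commutative domain can be computed deterministically with an exponent strictly smaller than $\omega$. Operations are counted in the field of fractions.
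For $\omega=2.372$ the cost is $O(n^{2.355})$.
If the field is finite, or enough of its elements are available, a Las Vegas algorithm costs $O(n^{2.272})$, and a Monte Carlo algorithm that leaves the triangular factors in product form costs $O(n^{2.208})$.
As a consequence, the persistence barcode of any filtration with $n$ simplices, over a fixed finite field or over $\mathbb Q$, is computed by a Monte Carlo algorithm in $O(n^{2.208})$ bit operations.
\end{abstract}

\section{Introduction}

Let $R$ be a commutative domain with field of fractions $F$. A generalized Bruhat decomposition of a matrix $A\in R^{n\times n}$ is a product $A=VwU$ in which $V$ and $U$ are nonsingular upper triangular matrices over $R$, and $w$ is a matrix over $F$ with at most one nonzero entry in each row and column. Reversing the order of the rows gives the equivalent form $A=LDU$, with $L$ lower triangular and $D$ of the same kind as $w$. The positions of the nonzero entries of $D$ depend only on $A$. We call them the \emph{pivots}. They record the ranks of all upper left submatrices, and they form the rank profile matrix of \cite{DPS}.

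The decomposition of singular matrices goes back to Grigoriev \cite{Gri}. In \cite{Mal10} it was computed over a field in $O(n^\omega)$ operations, the cost of a matrix product. In \cite{Mal13,Mal20} the same cost was reached in commutative domains, each nonzero entry of $D$ being the reciprocal of a product of two minors. The Monte Carlo methods of \cite{SY,DPS} find the pivots faster when the rank is small, but they gain nothing when it is proportional to $n$.

An important sparse instance is the boundary matrix of a filtered complex, whose pivots are the pairs of persistent homology. The best worst-case bound known to us for this problem is again $O(n^\omega)$ \cite{MMS}. The method of \cite{CK} is faster when only few pairs have to be reported.

Problems that do not depend on the order of the rows and columns are known to be easier for a matrix with $\sO(n)$ nonzero entries. (The symbol $\sO$ hides powers of $\log n$.) The determinant and the rank cost $\sO(n^2)$ operations \cite{Wie,KS}. In \cite{EGGSV} the inverse and a basis of the kernel were obtained in $\sO(n^{3-1/(\omega-1)})$ operations; see \cite{CaKy} for an improvement by rectangular multiplication and \cite{Gie} for Smith forms modulo $p^2$. These algorithms are randomized, and their preconditioning does not preserve the pivots. One rank computation for each pivot would take cubic time.

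In this paper we show that sparsity also speeds up the Bruhat decomposition. Nothing is assumed about the rank of $A$ or the positions of its nonzero entries, so the factors may be completely dense. We give three versions of one algorithm. For a matrix with $\sO(n)$ nonzero entries they use $\sO(n^\theta)$ operations in $F$, with the following exponents (numerical values are rounded up).

\begin{center}
\renewcommand{\arraystretch}{1.6}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{l|l|c|c|c}
version & \multicolumn{1}{c|}{exponent} & $\omega=3$ & $2.372$ & $2.251$\\ \hline
(a) deterministic & $\theta_a=\omega-\frac{(\omega-2)^3}{\omega^2-2\omega+2}$ & 2.8 & 2.355 & 2.245\\
(b) Las Vegas & $\theta_b=3-\frac1{\omega-1}$ & 2.5 & 2.272 & 2.201\\
(c) Monte Carlo & $\theta_c=3-\frac{\omega+1}{\omega^2-\omega+1}$ & 2.429 & 2.208 & 2.149
\end{tabular}
\end{center}

All three exponents are smaller than $\omega$ whenever $\omega>2$. The value $2.372$ is available over every field \cite{ADVXXZ}. The last column applies in characteristic zero if one uses the bound $9/4$ of the preprint \cite{OAI}. Versions (a) and (b) return $L$, $D$ and $U$. Version (c) returns $D$, and gives $L$ and $U$ in product form. Versions (b) and (c) need $F$ to be finite or to have $\Theta(n^4)$ available elements. Theorem~\ref{th:main} extends the saving to all matrices that can be multiplied by a vector, on either side, in $O(n^{\omega-1-\epsilon})$ operations. We know of no published deterministic bound below $n^\omega$, valid over every field, even for the rank of a sparse matrix.

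The algorithm cuts $A$ into horizontal strips and never updates the rest of the matrix. For each strip it recomputes the surrounding minors from $A$ itself. This is profitable because the submatrix formed by the pivot rows and columns is still sparse, although its triangular factors are not. Together with the solver of \cite{EGGSV}, this observation would already give (b). For (a) and (c) we need to obtain a strip without any dense product whose size depends on the height of the strip. We do so by differentiating a block Krylov formula for the determinant. The idea of differentiating is due to Baur and Strassen \cite{BS}. For scalar Krylov sequences it was worked out by Villard \cite{Vil11}, and Theorem~\ref{th:inv} below is a block form of his computation. Version (a) uses the division-free determinant algorithm of \cite{Vil26}.

\section{Triangular decomposition by strips}

In this section $A$ may be rectangular. For lists of indices $I$ and $J$ we denote by $A[I,J]$ the submatrix with these rows and columns, in the given order. A colon stands for all rows or all columns.

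We define pivots $(i_1,j_1),(i_2,j_2),\dots$ by induction. Suppose that $k\ge0$ of them are chosen, and put
$$
I_k=(i_1,\dots,i_k),\quad J_k=(j_1,\dots,j_k),\quad \al_k=\det A[I_k,J_k],\quad \al_0=1 .
$$
Let $\cA_k$ be the matrix of surrounding minors, whose entry $(i,j)$ is the determinant of $A[(I_k,i),(J_k,j)]$. If $\cA_k=0$, we stop and put $r=k$. Otherwise $i_{k+1}$ is the first nonzero row of $\cA_k$, and $j_{k+1}$ is the first nonzero position in this row. The entry in this position is $\al_{k+1}$, so $\al_{k+1}\ne0$.

The formula for a bordered determinant gives $\cA_k=\al_kS_k$, where
\begin{equation}\label{eq:schur}
S_k=A-A[:,J_k]\,A[I_k,J_k]^{-1}A[I_k,:].
\end{equation}
This matrix vanishes in the rows $I_k$ and in the columns $J_k$. Put $v_k=\cA_{k-1}[:,j_k]$ and $u_k=\cA_{k-1}[i_k,:]$. The Sylvester identity for minors of order two of $\cA_{k-1}$ (see \cite{Mal13}) takes the form
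\begin{equation}\label{eq:syl}
S_k=S_{k-1}-\frac{S_{k-1}[:,j_k]\,S_{k-1}[i_k,:]}{S_{k-1}[i_k,j_k]}
   =S_{k-1}-\frac{v_ku_k}{\al_{k-1}\al_k}.
\end{equation}
Let $L$ be the identity matrix with column $i_k$ replaced by $v_k$, and let $U$ be the identity matrix with row $j_k$ replaced by $u_k$, for $k=1,\dots,r$. Let $D$ have the entries $(\al_{k-1}\al_k)^{-1}$ in the positions $(i_k,j_k)$ and zeros elsewhere. These are the matrices that we shall compute. The next statement is known \cite{Mal13,Mal20,DPS}.

\begin{theorem}[LDU decomposition]\label{th:ldu}
The matrices $L$ and $U$ are nonsingular lower and upper triangular matrices over $R$, and $A=LDU$. For all $i$ and $j$,
\begin{equation}\label{eq:rank}
\rank\,A[1..i,1..j]=\#\{k:\ i_k\le i,\ j_k\le j\}.
\end{equation}
\end{theorem}

\begin{proof}
By the choice of the pivot, $v_k$ vanishes above position $i_k$ and $u_k$ vanishes to the left of position $j_k$. In these positions both have the entry $\al_k\neq0$. By (\ref{eq:syl}) the first $i_k$ rows of $S_k$ vanish, so $i_1<\dots<i_r$. The $j_k$ are distinct because $S_k[:,J_k]=0$. Summing (\ref{eq:syl}) from $S_0=A$ to $S_r=0$ gives $A=LDU$. An upper left submatrix of $A$ is therefore the corresponding submatrix of $D$ multiplied by two nonsingular triangular matrices. This proves (\ref{eq:rank}). \qed
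\end{proof}

If $P_*$ is the matrix that reverses the order of the rows and $P_*A=LDU$, then $A=(P_*LP_*)(P_*D)U$ is the generalized Bruhat decomposition of $A$.

A \emph{strip} is an interval $K$ of row indices.

\begin{theorem}[Decomposition of a strip]\label{th:strip}
Let $k$ pivots lie above the strip $K$ and let $\ell-k$ pivots lie in it. Put $I'=(i_{k+1},\dots,i_\ell)$ and $J'=(j_{k+1},\dots,j_\ell)$.

\noindent{\rm 1.} The pivots of the matrix $S_k[K,:]$, whose rows keep their indices, are $(i_p,j_p)$ for $k<p\le\ell$.

\noindent{\rm 2.} There is a unique factorization $S_k[I',J']=L'\Delta U'$ with $L'$ unit lower triangular, $U'$ unit upper triangular and $\Delta$ diagonal. Here $\Delta=\diag(\al_p/\al_{p-1})_{k<p\le\ell}$. With $N=\diag(\al_{p-1})_{k<p\le\ell}$ we have
\begin{equation}\label{eq:panel}
L[:,I']=S_k[:,J']\cdot\bigl(U'^{-1}N\bigr),\qquad
U[J',:]=\bigl(NL'^{-1}\bigr)\cdot S_k[I',:].
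\end{equation}
\end{theorem}

\begin{proof}
The pivots of any matrix are obtained by repeatedly taking the first nonzero entry of the first nonzero row and applying (\ref{eq:syl}). For $k\le p<\ell$ this entry of $S_p$ lies in the strip, and (\ref{eq:syl}) expresses $S_{p+1}[K,:]$ through $S_p[K,:]$ alone. Also $S_\ell[K,:]=0$, since the next pivot, if there is one, lies below $K$. This proves part 1.

Put $\widetilde L=L[:,I']N^{-1}$ and $\widetilde U=N^{-1}U[J',:]$, and let $\Delta$ be as stated. Summing (\ref{eq:syl}) gives
$$
S_k=S_\ell+\widetilde L\Delta^{-1}\widetilde U .
$$
The vector $v_p$ vanishes on $I_{p-1}$ and $u_p$ vanishes on $J_{p-1}$. Hence $L'=\widetilde L[I',:]\Delta^{-1}$ and $U'=\Delta^{-1}\widetilde U[:,J']$ are unit lower and unit upper triangular. Since $S_\ell$ vanishes in the rows $I'$ and the columns $J'$, we obtain
$$
S_k[I',J']=L'\Delta U',\qquad S_k[I',:]=L'\widetilde U,\qquad S_k[:,J']=\widetilde LU'.
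$$
The first factorization is unique because $\Delta$ is nonsingular. The other two equalities give (\ref{eq:panel}). \qed
\end{proof}

We say that $L$ and $U$ are given in \emph{product form} if, for each strip of a partition of the rows, the four factors on the right-hand sides of (\ref{eq:panel}) are given. For a matrix of order $n$ this takes $O(n^2)$ elements of $F$, and it allows us to multiply $L$ or $U$ by a vector in $O(n^2)$ operations.

\section{Sparse LDU algorithm}\label{sec:alg}

We count arithmetic operations and zero tests in $F$. If fractions are stored as unreduced pairs, the same bounds hold for ring operations and zero tests in $R$, with one exact division for each entry of $L$ and $U$. We fix a recursive bilinear algorithm over $F$ that multiplies matrices of order $n$ in $O(n^\omega)$ operations, $2<\omega\le3$. Polynomials are multiplied by the method of \cite{CaKa}.

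From now on $A$ has order $n=2^q$, $q\ge1$. This is achieved by appending zero rows and columns. A matrix has \emph{cost} $\mu$ if we are given procedures that multiply it by a column and by a row in at most $\mu$ operations. We always take $\mu\ge n$. A matrix with $m$ nonzero entries has cost $O(n+m)$. If $A$ has cost $\mu$, then $A^T$ and all submatrices $A[I,J]$ without repeated indices have cost $O(\mu)$.

The randomized versions draw elements uniformly from a set $\Omega\subset F$ with $|\Omega|\ge16n^4$. If $F$ is a smaller finite field, we work in an extension of degree $O(\log n)$. This changes the costs by logarithmic factors only. The results are determined by $A$ and the strips, so they lie in $F$.

The algorithm has two parameters $t$ and $d$, which are powers of two not exceeding $n$. We put $\tau=n/t$ and $s=n/d$. The identity matrix is denoted by $\Id$, its columns by $e_i$, and the coefficient of $x^k$ in $f$ by $[x^k]f$. The cyclic shift $\Pi$ is defined by $\Pi e_i=e_{i+1}$, $\Pi e_n=e_1$.

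\subsection{The main loop}

\noindent{\it Input:} a matrix $A$ of cost $\mu$.

\noindent{\it Output:} $L$, $D$, $U$. In version (c), $L$ and $U$ are in product form.
\smallskip

\noindent Put $k=0$. For $K=\{1,\dots,t\},\{t+1,\dots,2t\},\dots$ do the following.
\begin{enumerate}
\item Put $B=\diag(A[I_k,J_k],\Id_{n-k})$ and $C=(A[K,J_k],\,0)\in F^{t\times n}$. Compute $CB^{-1}$, by procedure D in version (a) and by procedure R in versions (b) and (c). Let $Z$ consist of its first $k$ columns. Compute
$$S_k[K,:]=A[K,:]-Z\,A[I_k,:].$$
\item Find the pivots of $S_k[K,:]$, by the dense algorithm of \cite{DPS} in versions (a) and (b), and by procedure P in version (c). This gives $\ell$, $I'$ and $J'$.
\item Compute $S_k[:,J']$ by step 1 applied to $A^T$, with $J_k,I_k,J'$ in place of $I_k,J_k,K$.
\item Factor $S_k[I',J']=L'\Delta U'$. Compute $\al_{k+1},\dots,\al_\ell$ from $\Delta$. Compute the new entries of $D$ and the matrices $U'^{-1}N$ and $NL'^{-1}$.
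\item In versions (a) and (b), carry out the two products (\ref{eq:panel}).
\item Put $k=\ell$.
\end{enumerate}

\subsection{The double Horner scheme}

Let $M$ be a matrix of order $n$ over a commutative ring. Let $X$ consist of $s$ rows of $\Id_n$, and let $Y$ consist of $s$ columns of $\Id_n$. For a sequence $G=(G_0,\dots,G_{2d-2})$ of matrices of order $s$ we put
\begin{equation}\label{eq:psi}
\Psi(M,G)=\sum_{a,b\ge0,\ a+b\le2d-2}M^a\,Y\,G_{a+b}\,X\,M^b .
\end{equation}
For a matrix $C$ with at most $t$ rows, the product $C\Psi(M,G)$ is computed as $Z_0$ in the recurrence
\begin{equation}\label{eq:horner}
W_b=YG_b+MW_{b+1},\qquad Z_b=(CW_b)X+Z_{b+1}M,
\end{equation}
where $b=2d-2,\dots,0$ and $W_{2d-1}=0$, $Z_{2d-1}=0$.

\subsection{The randomized procedure R}

The Bene\v s network \cite{Ben} on $n$ wires has $2q-1$ layers of $n/2$ switches, and it realizes every permutation. If an arbitrary $2\times2$ matrix is put in each switch, the network computes a linear map, whose matrix we call a \emph{network matrix}. It has cost $O(n\log n)$, and its entries are polynomials of degree at most $2q-1$ in the entries of the switches. Every product of a permutation matrix and a diagonal matrix is a network matrix. Such networks are standard preconditioners \cite{Wie,CEKSTV}.
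\smallskip

\noindent{\it Input:} a nonsingular $B\in F^{n\times n}$ and a matrix $C$ with at most $t$ rows.

\noindent{\it Output:} $CB^{-1}$.
\begin{enumerate}
\item[R1.] Choose network matrices $P$ and $Q$ with independent switch entries from $\Omega$. Put $M=PBQ$, $X=(\Id_s,0)$ and $Y=X^T$. Compute $H_k=XM^kY$ for $0\le k<2d$.
\item[R2.] For $e=0,1$ let $\cH_e=(H_{a+b+e})_{0\le a,b<d}$. By the method of Theorem~\ref{th:sums}, compute
$$c_e(x)=\sum_{a,b}(\cH_e^{-1})_{ab}\,x^{a+b},$$
where the indices refer to blocks of order $s$. Put $G_k=[x^k]c_1-[x^{k+1}]c_0$. If the computation fails or exceeds its time bound, return to R1.
\item[R3.] Compute $Z=(CQ)\,\Psi(M,G)\,P$ by (\ref{eq:horner}).
\item[R4.] If $ZB=C$, output $Z$. Otherwise return to R1.
\end{enumerate}

\subsection{The deterministic procedure D}

Here $X$ has the rows $e_d^T,e_{2d}^T,\dots,e_n^T$, and $Y$ has the columns $e_1,e_{d+1},\dots,e_{n-d+1}$. We use the following result.

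\begin{theorem}[Villard \cite{Vil26}]\label{th:villard}
There is a division-free straight-line program $\Phi$ of length $\sO(s^\omega d^2)$ with the following property. Let $B$ be a matrix of order $n$ over any commutative $F$-algebra, and let
$$H_k=X\bigl((\Id-zB)\Pi\bigr)^kY .$$
On the input $[z^j]H_k$, $0\le j,k<2d$, the program returns $\det B$.
\end{theorem}

This is Algorithm 1.1 of \cite{Vil26}, entered at the level with block size $s$. That algorithm uses the matrix only to form its first level. The passage from block size $s'$ to $s'/2$, and the last step at $s'=1$, cost $\sO(s'^\omega(n/s')^2)$ operations \cite[Sections 1.3 and 4]{Vil26}. The algorithm computes $\det(\Id-zB)$, in which $z^n$ has the coefficient $(-1)^n\det B$.

Procedure D has the same input and output as procedure R.
\begin{enumerate}
\item[D1.] Put $M=(\Id-zB)\Pi$ over the ring $F[z]/(z^{2d})$. Compute $H_k=XM^kY$ for $0\le k<2d$. Since $\deg H_k\le k$, the truncation loses nothing.
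\item[D2.] Evaluate $\delta=\Phi$ and all its partial derivatives at this input by the method of \cite{BS}. Let $\Gamma_{k,j}$ be the transpose of the matrix of derivatives with respect to the entries of $[z^j]H_k$. Put $G_k=\sum_{j=0}^{2d-1}\Gamma_{k+1,j}\,z^{2d-1-j}$.
\item[D3.] Compute $Z=(C\Pi)\,\Psi(M,G)$ by (\ref{eq:horner}). Output $-\delta^{-1}[z^{2d-2}]Z$.
\end{enumerate}

\subsection{The pivot search P}

A dense elimination of a strip would be too expensive for version (c). An essentially equivalent faster bound is known \cite{SY,DPS}. To have an explicit error probability, we give a short procedure based on the sampling argument of \cite{KKT}.
\smallskip

\noindent{\it Input:} a dense matrix $S\in F^{t\times n}$.

\noindent{\it Output:} the pivots of $S$.
\begin{enumerate}
\item[P1.] Put $\gamma=3q+2$, $\nu=4t+32(q+1)$ and $E_0=\{1,\dots,n\}$. For $0\le g<\gamma$ form $E_{g+1}$ by keeping each element of $E_g$ independently with probability $1/2$. Put $\beta_\gamma=\emptyset$.
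\item[P2.] For $g=\gamma-1,\dots,0$ do the following. Let $b=|\beta_{g+1}|$, and list $\beta_{g+1}$ in increasing order. Find a nonsingular $T$ with $T\,S[:,\beta_{g+1}]=(e_1,\dots,e_b)$. Draw $\xi_1,\dots,\xi_t\in\Omega$ and form the rows $y_p=\sum_{i>p}\xi_iT[i,:]$ for $0\le p\le b$. Let $p(j)$ be the number of elements of $\beta_{g+1}$ smaller than $j$, and put
$$E'_g=\{j\in E_g:\ y_{p(j)}S[:,j]\ne0\}.$$
If $|E'_g|\ge\nu$, report failure. Otherwise find the pivots of $S[:,E'_g]$ by the dense algorithm. Columns keep their indices. Let $\beta_g$ be the set of pivot columns.
\item[P3.] Output the pivots found for $g=0$.
\end{enumerate}

\section{Proof of the correctness of the sparse LDU algorithm}

By (\ref{eq:schur}) and Theorem~\ref{th:strip}, the main loop is correct if the three procedures are. The recurrence (\ref{eq:horner}) is correct because it gives
$$W_b=\sum_{a=0}^{2d-2-b}M^aYG_{a+b},\qquad Z_0=\sum_{b=0}^{2d-2}CW_bXM^b .$$

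We shall differentiate in an arbitrary direction $\dot M$. This means that we replace $M$ by $M+\epsilon\dot M$ with $\epsilon^2=0$, and denote by a dot the coefficient of $\epsilon$. For $H_k=XM^kY$ we have $\dot H_0=0$ and $\dot H_{k+1}=\sum_{a+b=k}XM^b\dot MM^aY$. Since the trace is cyclic, every sequence $G$ satisfies
\begin{equation}\label{eq:trace}
\sum_{k=0}^{2d-2}\tr(G_k\dot H_{k+1})=\tr\bigl(\Psi(M,G)\dot M\bigr).
\end{equation}
We also use the identity $(\det M)^{\textstyle\cdot}=\tr(\adj(M)\dot M)$.

\begin{theorem}[Formula for the adjoint matrix]\label{th:adj}
In procedure D we have $\delta=\det B$ and
$$\adj(B)=-[z^{2d-2}]\,\Pi\,\Psi(M,G).$$
Hence procedure D returns $CB^{-1}$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{th:villard} to $B+\epsilon\dot B$. Here $\dot M=-z\dot B\Pi$. The chain rule and (\ref{eq:trace}) give
\begin{align*}
\tr(\adj(B)\dot B)&=\sum_{k,j}\tr\bigl(\Gamma_{k+1,j}\,[z^j]\dot H_{k+1}\bigr)
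 =[z^{2d-1}]\sum_k\tr(G_k\dot H_{k+1})\\
&=[z^{2d-1}]\,\tr\bigl(\Psi(M,G)\dot M\bigr)
 =-[z^{2d-2}]\,\tr\bigl(\Pi\,\Psi(M,G)\dot B\bigr).
\end{align*}
This holds for every $\dot B\in F^{n\times n}$, and the formula follows. \qed
\end{proof}

We turn to procedure R. Let $\mathcal K=(Y,MY,\dots,M^{d-1}Y)$, and let $\mathcal O$ have the block rows $X,XM,\dots,XM^{d-1}$. Both matrices are square, and
\begin{equation}\label{eq:hankel}
\cH_0=\mathcal O\mathcal K,\qquad \cH_1=\mathcal OM\mathcal K,\qquad \det\cH_1=\det M\cdot\det\cH_0 .
\end{equation}

\begin{theorem}[Formula for the inverse matrix]\label{th:inv}
If $\cH_1$ is nonsingular, then so are $\cH_0$ and $M$, and the sequence $G$ of step R2 satisfies $M^{-1}=\Psi(M,G)$.
\end{theorem}

\begin{proof}
The first claim follows from (\ref{eq:hankel}). The last identity in (\ref{eq:hankel}) holds over every commutative ring, so we may take its logarithmic derivative:
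\begin{align*}
\tr(M^{-1}\dot M)&=\tr(\cH_1^{-1}\dot\cH_1)-\tr(\cH_0^{-1}\dot\cH_0)\\
&=\sum_k\tr\bigl(([x^k]c_1)\,\dot H_{k+1}\bigr)-\sum_k\tr\bigl(([x^k]c_0)\,\dot H_k\bigr).
\end{align*}
Since $\dot H_0=0$, this equals $\sum_k\tr(G_k\dot H_{k+1})$. It remains to apply (\ref{eq:trace}) for every $\dot M$. \qed
\end{proof}

The next theorem plays the role of the efficient block projections of \cite{EGGSV}, where a diagonal scaling is used for the same purpose.

\begin{theorem}[Preconditioning]\label{th:pre}
For every nonsingular $B$, the matrix $\cH_1$ of procedure R is nonsingular with probability at least $3/4$.
\end{theorem}

\begin{proof}
Regard the switch entries as variables. We show that the polynomials $\det M$, $\det\mathcal K$ and $\det\mathcal O$ are nonzero. For $\det M$ take $P=Q=\Id$.

For $\det\mathcal K$ we specialize the switches in the field $F(\lambda)$. Choose a permutation matrix $P_0$ such that all leading principal minors of $B'=P_0B$ are nonzero. Put
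$$Q=\Id,\qquad P=\Pi^s\Lambda P_0,\qquad \Lambda=\diag(\lambda,\lambda^2,\dots,\lambda^n).$$
Let $\mathfrak o$ be the ring of rational functions without a pole at $\lambda=0$. Let $V_a$ be the span over $F(\lambda)$ of the columns of $Y,\dots,M^{a-1}Y$. We claim that for $1\le a\le d$ the space $V_a$ contains the columns of a matrix $W$ over $\mathfrak o$ with $W\equiv(e_1,\dots,e_{as})\pmod\lambda$.

For $a=1$ take $W=Y$. Let $W$ be given for some $a<d$. The upper square block of $B'W$ is congruent to a leading principal submatrix of $B'$, so it is invertible over $\mathfrak o$. Multiplying by its inverse on the right, we obtain a matrix $W'$ over $\mathfrak o$ with upper block $\Id_{as}$ and with columns in $B'V_a$. Put
$$W''=\Lambda\,W'\,\diag(\lambda,\dots,\lambda^{as})^{-1}.$$
Its entry $(i,j)$ is $\lambda^{i-j}W'_{ij}$, so $W''$ is a matrix over $\mathfrak o$ congruent to $(e_1,\dots,e_{as})$. The columns of $\Pi^sW''$ lie in $MV_a$ and are congruent to $e_{s+1},\dots,e_{(a+1)s}$. Thus the matrix $(Y,\Pi^sW'')$ proves the claim for $a+1$.

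For $a=d$ the claim gives $\det\mathcal K\neq0$. The same argument for $M^T=Q^TB^TP^T$, with $P=\Id$, gives $\det\mathcal O\ne0$.

By (\ref{eq:hankel}), $\det\cH_1$ is a nonzero polynomial. Its degree is at most $n(2d-1)(4q-2)\le4n^3$. By the Schwartz--Zippel lemma it vanishes with probability at most $4n^3/|\Omega|\le1/4$. \qed
\end{proof}

\begin{consequence}\label{co:R}
Procedure R returns only the correct result, and its expected number of trials is $O(1)$.
\end{consequence}

Indeed, $B^{-1}=QM^{-1}P$ whenever $\cH_1$ is nonsingular, and step R4 accepts no matrix other than $CB^{-1}$.

\begin{theorem}[Pivot search]\label{th:P}
Procedure P returns the pivots of $S$ with probability at least $1-3/(4n^2)$.
\end{theorem}

\begin{proof}
For a set $E$ of column indices, let $\beta(E)$ consist of those $j\in E$ for which $S[:,j]$ is not in the span of the columns with smaller indices in $E$. By (\ref{eq:rank}) this is the set of pivot columns of $S[:,E]$. If $\beta(E)\subset E'\subset E$, then for every $j$ the columns with indices at most $j$ in $E$ and in $E'$ span the same space. So, by (\ref{eq:rank}) again, $S[:,E']$ and $S[:,E]$ have the same pivots.

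Call $j\in E_g$ \emph{light} if $S[:,j]$ is not in the span of the columns with smaller indices in $E_{g+1}$. All elements of $\beta(E_g)$ are light. Suppose that $\beta_{g+1}=\beta(E_{g+1})$. Then $j$ is light exactly when $T\,S[:,j]$ has a nonzero coordinate after position $p(j)$. Hence $E'_g$ contains only light indices, and it misses a given light index with probability at most $1/|\Omega|$. If none is missed, the step finds the pivots of $S[:,E_g]$, and $\beta_g=\beta(E_g)$.

Thus the result is correct unless one of three events occurs. In the estimates we use $\gamma\le4n$.

The first event is $E_\gamma\ne\emptyset$. Its probability is at most $n2^{-\gamma}=1/(4n^2)$.

The second event is that a light index is missed. Its probability is at most $\gamma n/|\Omega|\le1/(4n^2)$.

The third event is that some $E_g$ has at least $\nu$ light indices. Toss the coins that define $E_{g+1}$ in increasing order of $j$. Whether $j$ is light is known before its own coin is tossed. A light index that is kept belongs to $\beta(E_{g+1})$, so at most $t$ light indices are kept. Hence $\nu$ light indices would give at most $t\le\nu/4$ successes in $\nu$ fair tosses. By Hoeffding's inequality this has probability at most $e^{-\nu/8}\le1/(16n^4)$. The sum over all $g$ is less than $1/(4n^2)$. \qed
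\end{proof}

\section{Complexity}

We use two known bounds over a field.

First, the pivots of a dense $t\times m$ matrix are found deterministically in $O((m+t)t^{\omega-1})$ operations \cite{DPS}. The triangular factorization and the inversion of a matrix of order at most $t$, and the matrix $T$ of step P2, cost $O(t^\omega)$ \cite{BH,DPS}.

Second, let $\cH$ be a nonsingular block Hankel matrix with $d\times d$ blocks of order $s$. Then a system with matrix $\cH$ and $s$ right-hand sides is solved in $\sO(ds^\omega)$ operations. This follows from the inversion formula of \cite{LCC} and the approximant bases of \cite{GJV}; see \cite{EGGSV}, and also \cite{BJMS}.

The identity in the next proof is the B\'ezoutian form of that inversion formula.

\begin{theorem}[Antidiagonal sums]\label{th:sums}
Let $\cH=(H_{a+b})_{0\le a,b<d}$ be nonsingular, and let $\cN=\cH^{-1}$. Then $c(x)=\sum_{a,b}\cN_{ab}x^{a+b}$ can be computed in $\sO(ds^\omega)$ operations.
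\end{theorem}

\begin{proof}
Let $g$ and $h$ be the last block column and the last block row of $\cH^+=(H_{a+b+1})$, where we take $H_{2d-1}=0$. Let $f$ be the last block column of $\Id_n$. Let $\mathcal Z$ have identity blocks in the positions $(a+1,a)$ and zeros elsewhere. Then $\mathcal Z^T\cH=\cH^+-fh$ and $\cH\mathcal Z=\cH^+-gf^T$. Subtracting, and multiplying by $\cN$ on both sides, we get
$$\cN\mathcal Z^T-\mathcal Z\cN=(\cN g)(f^T\cN)-(\cN f)(h\cN).$$
The block $(a,b)$ on the left is $\cN_{a,b-1}-\cN_{a-1,b}$, where blocks with a negative index are zero. Let $p_1,p_2,q_1,q_2$ be the matrix polynomials of degree less than $d$ whose coefficients are the blocks of $\cN g$, $\cN f$, $f^T\cN$, $h\cN$. Adding the terms of degree $d$ in $x$ or in $y$, we obtain
$$
(y-x)\sum_{a,b}\cN_{ab}x^ay^b=\bigl(p_1(x)-x^d\Id\bigr)q_1(y)-p_2(x)\bigl(q_2(y)-y^d\Id\bigr).
$$
Now differentiate with respect to $y$ and put $y=x$. In every characteristic this gives
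$$
c(x)=\bigl(p_1(x)-x^d\Id\bigr)q_1'(x)-p_2(x)\bigl(q_2'(x)-d\,x^{d-1}\Id\bigr).
$$
So we need four systems with the block Hankel matrices $\cH$ and $\cH^T$, and two products of polynomial matrices of order $s$ and degree at most $d$. \qed
\end{proof}

\begin{theorem}[Cost of the procedures]\label{th:cost}
If $B$ and $C$ have cost $O(\mu)$, then the numbers of operations are
\begin{align*}
&\sO\bigl((n+dt)\,d\mu+d^2s^\omega\bigr)&&\text{for procedure D,}\\
&\sO\bigl((n+dt)\,\mu+ds^\omega\bigr)&&\text{for one trial of procedure R.}
\end{align*}
Procedure P takes $\sO(nt+t^\omega)$ operations.
\end{theorem}

\begin{proof}
The sequence $H_k$ takes at most $2ds=2n$ products of $M$ by a column. One step of (\ref{eq:horner}) takes $s$ products of $M$ by a column, $s$ products of $C$ by a column, and at most $t$ products of a row by $M$. Multiplication by $X$ or $Y$ only places entries. So there are $O(n+dt)$ matrix-vector products in all, and they dominate the additions.

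In procedure R each such product, also with $CQ$ in place of $C$, costs $\sO(\mu)$. The multiplication by $P$ and the test R4 take $O(t)$ more of them. Step R2 is covered by Theorem~\ref{th:sums}.

In procedure D the matrices $B$ and $C$ act separately on the $2d$ coefficients of a vector, so each product costs $O(d\mu)$. By \cite{BS}, step D2 costs a constant times the length of $\Phi$.

Each of the $O(\log n)$ rounds of procedure P takes $O(t^\omega)$ operations for $T$, $O(t^2)$ for the rows $y_p$, $O(nt)$ for the tests and $O(\nu t^{\omega-1})$ for the pivots. \qed
\end{proof}

\begin{theorem}[Main theorem]\label{th:main}
Let $2<\omega\le3$. Let $A$ be a matrix of order $n$ and cost $\mu$ over a commutative domain, where $n\le\mu\le n^{\omega-1}$, and put $\rho=n^{\omega-1}/\mu$. Operations are counted in the field of fractions $F$. In {\rm(b)} and {\rm(c)} assume that $F$ is finite or that a set $\Omega$ as in Section~\ref{sec:alg} is given.

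\noindent{\rm(a)} The matrices $L,D,U$ can be computed deterministically in
$$\sO\bigl(n^\omega\rho^{-(\omega-2)^2/(\omega^2-2\omega+2)}\bigr)$$
operations.

\noindent{\rm(b)} They can be computed by a Las Vegas algorithm whose expected number of operations is
$$\sO\bigl(n^\omega\rho^{-(\omega-2)/(\omega-1)}\bigr).$$

\noindent{\rm(c)} The pivots, the minors $\al_k$, the matrix $D$ and a product form of $L$ and $U$ can be computed, with probability of error at most $1/n$, in
$$\sO\bigl(n^\omega\rho^{-(\omega-1)^2/(\omega^2-\omega+1)}\bigr)$$
operations.

For $\mu=\sO(n)$ these bounds are $\sO(n^{\theta_a})$, $\sO(n^{\theta_b})$ and $\sO(n^{\theta_c})$.
\end{theorem}

\begin{proof}
There are $\tau$ strips. The matrices $B$ and $C$ of steps 1 and 3 are made of submatrices of $A$ itself, so they have cost $O(\mu)$ for every strip. Each of these steps takes one call of D or R and $O(t\mu)$ further operations. Step 4 takes $O(t^\omega)$ operations. In versions (a) and (b), steps 2 and 5 take $O(nt^{\omega-1})$ operations.

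We sum the bounds of Theorem~\ref{th:cost} over the strips, and substitute $t=n/\tau$, $s=n/d$ and $n\mu=n^\omega/\rho$. The total is $\sO(n^\omega\sigma)$, where
\begin{align*}
\text{(a)}\quad&\sigma=(\tau d+d^2)/\rho+\tau d^{2-\omega}+\tau^{2-\omega},\\
\text{(b)}\quad&\sigma=(\tau+d)/\rho+\tau d^{1-\omega}+\tau^{2-\omega},\\
\text{(c)}\quad&\sigma=(\tau+d)/\rho+\tau d^{1-\omega}+\tau^{1-\omega}.
\end{align*}
We choose the following values, rounded down to powers of two:
\begin{align*}
\text{(a)}\quad&\tau=\rho^{(\omega-2)/(\omega^2-2\omega+2)},&&d=\rho^{(\omega-1)/(\omega^2-2\omega+2)},\\
\text{(b)}\quad&\tau=\rho^{1/(\omega-1)},&&d=\rho^{1/(\omega-1)},\\
\text{(c)}\quad&\tau=\rho^{(\omega-1)/(\omega^2-\omega+1)},&&d=\rho^{\omega/(\omega^2-\omega+1)}.
\end{align*}
Since $1\le\rho\le n$, we have $1\le\tau\le d\le n$ in every case. Each of the three terms of $\sigma$ is then, up to a constant factor, the power of $\rho$ stated in the theorem.

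Version (a) is correct by Theorem~\ref{th:adj}, and version (b) by Consequence~\ref{co:R}. In version (c) we stop each call of R after $O(\log n)$ trials, so that it fails with probability at most $1/(8n^2)$. Together with Theorem~\ref{th:P}, this bounds the probability of a first error in a given strip by $1/n^2$. There are at most $n$ strips.

For $\mu=\sO(n)$, the number $\rho$ equals $n^{\omega-2}$ up to logarithmic factors. This gives the last claim. \qed
\end{proof}

Like the dense algorithm of \cite{Mal13}, the algorithm can also return the inverse factors.

\begin{consequence}[Inverse factors]
In cases {\rm(a)} and {\rm(b)} of Theorem~\ref{th:main}, the matrices $L^{-1}$ and $U^{-1}$, and hence bases of both kernels of $A$ over $F$, can be computed within the same bounds.
\end{consequence}

\begin{proof}
For a strip $K$, let $E$ be the $t\times n$ matrix with $\Id_t$ in the columns $K$, the matrix $-Z$ of step 1 in the columns $I_k$, and zeros elsewhere. Then $E\,A[:,J_k]=0$, so $Ev_p=0$ for $p\le k$. The matrix $E$ also annihilates the unit columns of $L$ whose indices lie above $K$. All remaining columns of $L$ vanish in the rows $I_k$. Thus $EL$ has $L[K,K]$ in the columns $K$ and zeros elsewhere, and
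$$L^{-1}[K,:]=L[K,K]^{-1}E.$$

Let $E'$ have the identity matrix in the rows $J'$, the matrix $-A[I_k,J_k]^{-1}A[I_k,J']$ of step 3 in the rows $J_k$, and zeros elsewhere. Then $u_pE'=0$ for $p\le k$, because $A[I_k,:]E'=0$. For $p>k$ the row $u_pE'$ is the restriction of $u_p$ to $J'$, and it vanishes for $p>\ell$. The unit rows of $U$ annihilate $E'$. Hence
$$U^{-1}[:,J']=E'\,U[J',J']^{-1}.$$
If $J'$ is instead a set of at most $t$ nonpivot columns, the same construction with $k=r$ gives $U^{-1}[:,J']=E'$. All this takes $O(nt^{\omega-1})$ operations per strip and at most $\tau$ further calls of D or R. The kernels are spanned by the nonpivot rows of $L^{-1}$ and the nonpivot columns of $U^{-1}$. \qed
\end{proof}

\section{Integer matrices and persistent homology}

Over a fixed finite field the bounds of Theorem~\ref{th:main} for sparse matrices are also bounds on bit operations. Over $\mathbb Z$ the entries of the factors are long, but the pivots can be found modulo a prime.

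\begin{theorem}[Pivots of an integer matrix]\label{th:int}
Let $A\in\mathbb Z^{n\times n}$ have $\sO(n)$ nonzero entries, of absolute value $n^{O(1)}$. Then its pivots can be found in $\sO(n^{\theta_c})$ bit operations with probability of error $O(1/n)$. Here $\omega$ refers to a multiplication algorithm over $\mathbb Q$.
\end{theorem}

\begin{proof}
Let $p$ be a prime that does not divide $\al_1\cdots\al_r$. The first nonzero entry $\al_{k+1}$ of $\cA_k$ remains nonzero modulo $p$, and zero entries remain zero. By induction on $k$, the matrices $A$ and $A\bmod p$ have the same pivots.

By Hadamard's inequality, $\al_1\cdots\al_r$ has $O(n^2\log n)$ prime divisors. So a random prime between $16n^4$ and $32n^4$ divides it with probability $O(1/n)$. For large $n$ the finitely many rational constants of the multiplication algorithm are defined modulo such a prime. We apply Theorem~\ref{th:main}(c) over $\mathbb Z/p\mathbb Z$, where one operation costs a power of $\log n$ bit operations. \qed
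\end{proof}

A \emph{filtration} is a list $\sigma_1,\dots,\sigma_n$ of the simplices of a simplicial complex in which every simplex comes after its proper faces. Its barcode is determined by the persistence pairs $(\sigma_i,\sigma_j)$; the unpaired simplices give the infinite bars.

\begin{consequence}[Persistence barcodes]
Over a fixed finite field, the barcode of any filtration with $n$ simplices can be computed in $\sO(n^{\theta_a})$ bit operations deterministically, in $\sO(n^{\theta_b})$ expected bit operations by a Las Vegas algorithm, and in $\sO(n^{\theta_c})$ bit operations with probability of error $O(1/n)$. The last bound also holds over $\mathbb Q$.
\end{consequence}

\begin{proof}
A simplex with $m$ vertices has $2^m-1$ nonempty faces, so $m\le\log_2(n+1)$. The boundary matrix $\partial$ therefore has at most $n\log_2(n+1)$ nonzero entries, all equal to $\pm1$. Put $r(i,j)=\rank\,\partial[i..n,1..j]$. By the pairing lemma of \cite{CEM}, $(\sigma_i,\sigma_j)$ is a persistence pair if and only if
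$$r(i,j)-r(i+1,j)-r(i,j-1)+r(i+1,j-1)=1 .$$
By (\ref{eq:rank}), this means that $(n+1-i,j)$ is a pivot of $P_*\partial$. It remains to apply Theorems~\ref{th:main} and~\ref{th:int}. \qed
\end{proof}

\section{Conclusion}

For every exponent $\omega>2$ of matrix multiplication, the generalized Bruhat decomposition of a matrix with $\sO(n)$ nonzero entries over a commutative domain can be computed deterministically with a smaller exponent. With randomization, the pivots and the minors in the central factor cost $O(n^{2.208})$ operations, and so do persistence barcodes over a fixed finite field or over $\mathbb Q$.

For the factors $L$ and $U$ we have counted operations in the field of fractions, and we claim no bound on the size of the intermediate elements. We have not reached the cost $\sO(n^2)$ of a single rank computation. We also do not know whether the entries of $L$ and $U$ can be written out within the bound of version (c).

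\section{Example}

Let $R=\mathbb Z$, $t=2$ and
$$
A=\begin{pmatrix}0&2&1&0\\0&1&0&1\\0&0&1&1\\3&1&0&0\end{pmatrix}.
$$
The first strip has the pivots $(1,2)$ and $(2,3)$, with $\al_1=2$ and $\al_2=-1$. We show procedure R for the second strip, without padding and preconditioning, with $M=A[I_2,J_2]$, $s=1$ and $d=2$. Then $(H_0,\dots,H_3)=(1,2,5,12)$ and
$$c_0=5-4x+x^2,\qquad c_1=-12+10x-2x^2,\qquad G=(-8,9,-2).$$
Formula (\ref{eq:psi}) reads
$$
\Psi(M,G)=-8\begin{pmatrix}1&0\\0&0\end{pmatrix}+9\begin{pmatrix}4&1\\1&0\end{pmatrix}-2\begin{pmatrix}14&4\\4&1\end{pmatrix}
=\begin{pmatrix}0&1\\1&-2\end{pmatrix}=M^{-1}.
$$
For $K=\{3,4\}$, step 1 gives
$$
Z=\begin{pmatrix}1&-2\\0&1\end{pmatrix},\qquad
S_2[K,:]=\begin{pmatrix}0&0&0&3\\3&0&0&-1\end{pmatrix}.
$$
The remaining pivots are $(3,4)$ and $(4,1)$, with $\al_3=-3$ and $\al_4=-9$. The result is
$$
A=\begin{pmatrix}2&0&0&0\\1&-1&0&0\\0&2&-3&0\\1&-1&1&-9\end{pmatrix}
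\begin{pmatrix}0&1/2&0&0\\0&0&-1/2&0\\0&0&0&1/3\\1/27&0&0&0\end{pmatrix}
\begin{pmatrix}-9&0&0&0\\0&2&1&0\\0&0&-1&2\\0&0&0&-3\end{pmatrix}.
$$

\end{document}
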